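# Sharp Error Bounds for Multi-Scale Spectral Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Lanczos started from the eigenvectors of graph clusters is an effective way to compute rank-$k$ approximations of large graphs. Si, Shin, Dhillon and Parlett, who proposed this method (MSEIGS), bound its spectral error by $2(\sec\theta)^{1/m}$ times the optimum, where $\theta$ is the initial angle and $m$ is the Krylov degree. In this paper, we replace this factor by $\exp\big(O((1+\log\sec\theta)^2/m^2)\big)$, with explicit constants. The bound applies to the symmetric rank-$k$ matrix that the algorithm returns and allows indefinite inputs. It does not depend on the dimension, the rank or any eigenvalue gap. We also determine the exact limit of the worst-case factor when $\log\sec\theta$ grows in proportion to $m$. Finally, an explicit oversampling rule removes the angle altogether and gives the factor $\sec(\pi/2m)$, and a thresholded version of this guarantee holds for the multi-level algorithm.

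## 1 Introduction

Many learning methods on graphs replace the adjacency matrix $A$ by an approximation built from $k$ dominant eigenpairs. MSEIGS [16] computes these pairs by writing $A=D+\Delta$, where the block diagonal matrix $D$ holds the edges within clusters, and starting block Lanczos from the dominant eigenvectors of $D$. Its main guarantee [16, Theorem 3.3] compares the output $\bar A_k$ with the best rank-$k$ approximation $A_k$:

$$\|A-\bar A_k\|_2\le 2(\sec\theta)^{1/m}\,\|A-A_k\|_2. \tag{1}$$

Here $\theta$ is the largest principal angle between the starting block and the dominant subspace of $A$, and $m$ is the degree of the Krylov subspace ($q+1$ in their proof). This bound never falls below twice the optimal error. Moreover, its proof treats the projection of $A$ onto the whole Krylov subspace, and so does not account for truncation to rank $k$.

Our key observation is that truncation is controlled by the norm of $A$ compressed to the orthogonal complement of the starting block. The first Lanczos steps bring this norm close to $\|A-A_k\|_2$, and the remaining steps limit the effect of truncation. Writing $\cosh\alpha=\sec\theta$, we prove for $m\ge3$ that

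$$\|A-\bar A_k\|_2\le \exp\left(\frac{3\,(1+\alpha^{2/3})^3}{2\,(m-2)^2}\right)\|A-A_k\|_2. \tag{2}$$

Thus $O((1+\log\sec\theta)/\sqrt\epsilon)$ steps give a $(1+\epsilon)$-approximation for $0<\epsilon\le1$. The constant $3/2$ is optimal.

Clustering can also control the compressed norm directly. Suppose the starting block includes every eigenvector of $D$ whose eigenvalue has magnitude at least $\sigma_{k+1}(D)-2\|\Delta\|_2$. Then the factor is at most $\sec(\pi/2m)$. For example, degree 12 gives an error within 1% of optimal, whatever the size of the graph.

Section 2 compares these results with earlier bounds. Section 3 states the single-level and multi-level guarantees, Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

Classical block Lanczos theory [15] and the structural bounds of Drineas et al. [6] require a spectral gap. Massey [10] allows a tie at index $k$ by using the nearest gaps. Gap-free bounds were obtained by Musco and Musco [12]; see also [18]. For a general starting block, the analysis of [12] gives a $(1+\epsilon)$-approximation after $O(\log(n\sec^2\theta/\epsilon)/\sqrt\epsilon)$ iterations, as made explicit in [11] and [3, Theorem 3.2]. That result iterates with $AA^T$ and returns a one-sided projection $ZZ^TA$. Bound (2) removes both $n$ and $\epsilon$ from the logarithm and applies to the Ritz pairs of $A$ itself.

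Tropp and Webber [17] prove explicit bounds of order $m^{-2}$ for Gaussian starts. These concern untruncated one-sided approximations and, for positive semidefinite matrices, Nyström approximations. The closest result on the truncated symmetric approximation is that of Persson, Chen and Musco [14, Lemma 3.3]. It is a Frobenius norm bound whose excess term need not decay when $\lambda_k=\lambda_{k+1}$. Nakatsukasa and Tang [13] compare eigenvalue extraction methods for positive semidefinite matrices. We know of no earlier bound of the form (2) for indefinite matrices such as adjacency matrices. For comparison, an algorithm with only matrix-vector access to $A$ needs $\Omega(\log n/\sqrt\epsilon)$ products for large $n$, even at rank one [1].

Several of our tools are borrowed. Lemma 6.2(a) adapts the Chebyshev–Jensen argument of [17], and the use of a Krylov basis as a new starting block comes from [4, 11]. Moment matching with polynomial majorants is classical in Gauss quadrature [7]. Theorem 3.1 is similar in spirit to spectral estimates from overlapping sections of tridiagonal operators [2]. Theorem 3.3 follows the trace arguments of [9, 14], with a different polynomial for each column, and uses Gu's passage from the Frobenius norm to the spectral norm [8].

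## 3 Error Bounds for Multi-Scale Spectral Decomposition

Let $A$ be a real symmetric $n\times n$ matrix with eigenpairs $(\lambda_i,u_i)$, ordered so that $\sigma_i=|\lambda_i|$ is nonincreasing. Ties may be broken arbitrarily. Put $U_k=[u_1,\dots,u_k]$ and $U_\perp=[u_{k+1},\dots,u_n]$, and assume $\sigma:=\sigma_{k+1}=\|A-A_k\|_2>0$.

For a starting block $\Omega$ with orthonormal columns, let

$$K_m=\operatorname{span}\{\Omega,A\Omega,\dots,A^m\Omega\}.$$

Let $P$ be the orthogonal projector onto $K_m$, and put $H=PAP$. Block Lanczos, in exact arithmetic and with dependent columns dropped, computes the eigenpairs $(\bar\lambda_i,\bar u_i)$ of $H$ on $K_m$. We order these Ritz pairs by decreasing magnitude, so that $|\bar\lambda_i|\le\sigma_i$. The output is

$$\bar A_k=\sum_{i\le k}\bar\lambda_i\bar u_i\bar u_i^T,\qquad \bar U_k=[\bar u_1,\dots,\bar u_k].$$

We write $T_m$ for the Chebyshev polynomial of the first kind.

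Our bounds involve the continuous nonincreasing function

$$\Phi(u)=\begin{cases}2/\sqrt3, & 0\le u\le 1/\sqrt3,\\ \big(u+\sqrt{4-3u^2}\big)/2, & 1/\sqrt3\le u\le1,\\ 1,&u\ge1.\end{cases}$$

For $u\le1$ we have $\Phi(u)=\max_{u\le x\le1}f(x)$, where $f(x)=(x+\sqrt{4-3x^2})/2$ is the larger root of $f^2-fx+x^2=1$. This equation implies $xf(x)\le1$, so $\Phi(u)\le1/u$ for $0<u\le1$.

### 3.1 Single-level bounds

**Truncation Step:** We first bound the effect of keeping only some Ritz pairs. Here $\Omega$ may have any number of columns.

**Theorem 3.1.** *Let $m\ge2$ and $\gamma>0$, and suppose that $|x^TAx|\le\gamma\|x\|^2$ for all $x\perp\Omega$. Let $\bar A$ be the sum of $\bar\lambda_i\bar u_i\bar u_i^T$ over a set of retained Ritz pairs. If all omitted Ritz values have magnitude at most $\gamma$, and all retained ones have magnitude at least $a\ge0$, then*

$$\|A-\bar A\|_2\le\gamma\,\Phi(a/\gamma)\,\sec\frac{\pi}{2m}.$$

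*In particular, retaining exactly the Ritz values of magnitude greater than $\gamma$ gives error at most $\gamma\sec(\pi/2m)$.*

See Appendix 6.1 for the proof. The theorem places no restriction on $\|A\|_2$ or on the residual of $\Omega$.

**Initialization Step:** Now let $\Omega$ have at least $k$ columns. Let $\Theta$ be the diagonal matrix of the $k$ principal angles between $U_k$ and $\Omega$, and assume that the largest one satisfies $\theta<\pi/2$. Define

$$\alpha=\operatorname{arccosh}(\sec\theta)\le\log(2\sec\theta),\qquad c_j=\cosh(\alpha/j).$$

After $j$ steps, a basis of $K_j$ satisfies the hypothesis of Theorem 3.1 with $\gamma=\sigma c_j$. This leads to our main result.

**Theorem 3.2.**

*(a) For every $m\ge1$, we have $\|A-\bar A_k\|_2\le\frac53c_m\sigma$.*

*(b) If $m=j+\ell$ with integers $j\ge1$ and $\ell\ge2$, then*

$$\|A-\bar A_k\|_2\le\sigma c_j\,\Phi\Big(\frac{\sigma_k}{\sigma c_jc_m}\Big)\sec\frac{\pi}{2\ell},\qquad \|A-\bar U_k\bar U_k^TA\|_2\le\sigma c_j\sec\frac{\pi}{2\ell}.$$

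*(c) For every $m\ge3$, inequality (2) holds.*

See Appendix 6.2 for the proof. Since $c_m^m\le T_m(c_m)=\sec\theta$, part (a) strictly improves (1) for all $m$ and $\theta$. In particular, (1) is valid for the truncated output. Parts (b) and (c) show convergence to the optimal error. The next bound is stronger when the angles are small or the gap is large.

**Theorem 3.3.** *Let $m\ge2$, and define $s\ge0$ by $\cosh s=\sigma_k/\sigma$. For $\xi\in\{2,F\}$,*

$$\|A-\bar A_k\|_\xi^2\le\|A-A_k\|_\xi^2+\sigma^2\,\|\tan\Theta\|_F^2\Big(\frac{\sinh2s}{\sinh ms}\Big)^2.$$

*The ratio in parentheses is at most $2/m$, and is read as $2/m$ when $s=0$.*

See Appendix 6.3 for the proof.

**Cluster Initialization:** Let $A=D+\Delta$ with $D$ symmetric, and let $\Omega$ consist of the $b$ dominant eigenvectors of $D$. Si et al. take $b=k$. They assume that the remaining eigenvalues of $D$ lie in an interval whose distance from each of $\lambda_1,\dots,\lambda_k$ is at least $\eta$. The Davis–Kahan theorem then gives $\sin\theta\le\|\Delta\|_2/\eta$; see [5] and [16, Theorem 3.1]. Hence, when $\|\Delta\|_2<\eta$, Theorem 3.2 holds with $\alpha$ replaced by $\operatorname{artanh}(\|\Delta\|_2/\eta)$. With oversampling, we need neither $\eta$ nor $\theta$.

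**Corollary 3.4.** *If $m\ge2$, $k<b<n$ and $\sigma_{b+1}(D)\le\sigma_{k+1}(D)-2\|\Delta\|_2$, then*

$$|\bar\lambda_{k+1}|\le\|A-A_k\|_2\le\|A-\bar A_k\|_2\le|\bar\lambda_{k+1}|\sec\frac{\pi}{2m}.$$

See Appendix 6.4 for the proof. The hypothesis can be checked before running Lanczos, and the conclusion certifies the error from a computed Ritz value. The cost is the block size, which is large if many cluster eigenvalues have magnitude within $2\|\Delta\|_2$ of $\sigma_{k+1}(D)$.

### 3.2 Multi-scale bounds

In a cluster hierarchy, each node receives only approximate eigenvectors from its children, a case not covered by the theorems of [16]. Theorem 3.1 allows such input. At a node $v$, write $A_v=\big(\bigoplus_uA_u\big)+\Delta_v$, where $u$ ranges over the children of $v$. We consider a variant of MSEIGS that selects eigenpairs by thresholds.

**Algorithm 1: MSEIGS with thresholds**

*Input:* a cluster hierarchy for $A$, a tolerance $\tau>0$ and a degree $m\ge2$.
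*Output:* an approximation $\bar A_v$ at every node.

1. Set $\gamma_{\rm root}=\tau$. For each child $u$ of a node $v$, set $\gamma_u=(\gamma_v-\|\Delta_v\|_2)\cos(\pi/2m)$.
2. At each leaf $v$, retain the eigenpairs of $A_v$ with magnitude greater than $\gamma_v$.
3. Moving upward, run block Lanczos of degree $m$ on $A_v$ from the direct sum of the vectors retained by its children. Retain the Ritz pairs with magnitude greater than $\gamma_v$.
4. Form each $\bar A_v$ from the pairs retained at $v$.

**Theorem 3.5.** *Suppose all thresholds are positive. Then every node satisfies*

$$\|A_v-\bar A_v\|_2\le\gamma_v\sec\frac{\pi}{2m},\qquad \operatorname{rank}\bar A_v\le\#\{i:\sigma_i(A_v)>\gamma_v\}.$$

See Appendix 6.4 for the proof. If $\tau\ge\sigma_{k+1}$, the output at the root has rank at most $k$ and error at most $\tau\sec(\pi/2m)$. The depth of the hierarchy affects the thresholds, and hence the block sizes, but not this error factor.

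## 4 Worst-Case Results

We now show how closely the bounds can be attained. Let $R_m(\alpha)$ be the supremum of $\|A-\bar A_k\|_2/\sigma_{k+1}$ over all $n$, $k$, symmetric $A$, and blocks $\Omega$ with exactly $k$ columns and $\sec\theta\le\cosh\alpha$. Define $R'_m(\alpha)$ in the same way for $\|A-\bar U_k\bar U_k^TA\|_2$.

**Theorem 4.1.**

*(a) The factor $\sec(\pi/2m)$ in Theorem 3.1 cannot be replaced by any number smaller than $\sec(\pi/(2m+2))$. This is so even when $\bar A=\bar A_k$ and $\gamma=a=\sigma_{k+1}$.*

*(b) For $0<\alpha\le m$, we have $R_m(\alpha)\ge1+\alpha^2/(12m^2)$, already with $k=2$.*

*(c) For every $s>0$,*

$$\lim_{m\to\infty}R_m(ms)=\cosh s\cdot\Phi\big(1/\cosh^2s\big),\qquad \lim_{m\to\infty}R_m'(ms)=\cosh s.$$

See Appendix 6.5 for the proof. By part (a), the secant factor is optimal to within one Lanczos step. Part (b) and Theorem 3.2 show that $R_m(\alpha)-1$ has exact order $\alpha^2/m^2$, uniformly for $1\le\alpha\le m$.

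The two limits in part (c) are $1+\frac32s^2+O(s^4)$ and $1+\frac12s^2+O(s^4)$. The first shows that the constant $3/2$ in (2) cannot be lowered. Together they show that, for large $\alpha$ and small $\epsilon$, the symmetric output needs asymptotically $\sqrt3$ times as many steps in the worst case as the one-sided projection onto the same Ritz vectors.

## 5 Conclusions

We showed that the rank-$k$ output of warm-started block Lanczos approaches the optimal spectral error at rate $m^{-2}$ for every symmetric matrix, and we found its limiting worst-case error. We also obtained angle-free guarantees for oversampled single-level and multi-level MSEIGS. Two questions remain open. As $\theta\to0$, Theorems 3.3 and 4.1(b) give the order $\theta^2/m^2$ at rank two, but they leave a factor of $k$ undetermined in general. Also, our lower bounds allow arbitrary starting blocks, so particular graph families may admit better bounds.

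## 6 Appendix

We use two elementary facts throughout. First,

$$p(H)\Omega=p(A)\Omega\quad\text{whenever }\deg p\le m. \tag{3}$$

Second, if $\theta<\pi/2$, then

$$\Omega_0:=\Omega(U_k^T\Omega)^\dagger=U_k+U_\perp F \tag{4}$$

for a matrix $F$ with $I+F^TF=(U_k^T\Omega\Omega^TU_k)^{-1}$. Hence $\|F\|_2=\tan\theta$ and $\|F\|_F=\|\tan\Theta\|_F$.

### 6.1 Proof of Theorem 3.1

*Proof.* Scale so that $\gamma=1$. Put $\kappa=\sec(\pi/2m)$, $\phi=\Phi(a)$ and $\rho=\kappa\phi>1$. It suffices to prove $A-\bar A\preceq\rho I$, since the same argument applies to $-A$. With $\psi$ from Lemma 6.1 below, define

$$g(x)=\frac{\rho+1}{2}\,\psi(x)+\frac{\rho-1}{2}\,\psi(-x).$$

First, we show that

$$g(x)\ge\frac1{\rho-x}\quad\text{for }|x|\le1,\qquad g(x)\ge\frac1\rho\quad\text{for }|x|\ge a. \tag{5}$$

By Lemma 6.1(b) and (c), $\psi$ is positive on the real line. For $|x|\le1$ we therefore have $g(x)\ge\psi(x)\ge1/(\kappa-x)\ge1/(\rho-x)$.

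For $|x|\ge1$, the same two parts give $\psi(x)\psi(-x)\ge1/(\kappa^2-1)$. The arithmetic–geometric mean inequality yields

$$g(x)\ge\sqrt{(\rho^2-1)/(\kappa^2-1)}\ge1>1/\rho.$$

It remains to treat $y=|x|\in[a,1]$. Lemma 6.1(b) gives $g(x)\ge(\rho\kappa-y)/(\kappa^2-y^2)$. Since $\phi\ge f(y)$, we have $\phi^2-\phi y+y^2\ge1$. Using also $\phi\ge1\ge y$,

$$\begin{aligned}\rho(\rho\kappa-y)-(\kappa^2-y^2)&\ge\kappa^3\phi^2-\kappa\phi y+y^2-\kappa^2(\phi^2-\phi y+y^2)\\&=(\kappa-1)\big(\kappa^2\phi^2+\kappa\phi y-(\kappa+1)y^2\big)\ge0.\end{aligned}$$

This proves (5).

Next, fix $w\perp K_m$ and put $r=PAw$. Let $H_0$ be the compression of $A$ to $L=K_m\cap\operatorname{range}(\Omega)^\perp$. For $0\le i\le m-1$, identity (3) gives

$$\Omega^TH^ir=(A^{i+1}\Omega)^Tw=0.$$

Thus $H^ir\in L$, and by induction $H^ir=H_0^ir$ for these $i$. Taking inner products gives $r^TH^ir=r^TH_0^ir$ for $0\le i\le2m-2$. Consequently,

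$$r^Tg(H)r=r^Tg(H_0)r. \tag{6}$$

Let $(x_i,v_i)$ be orthonormal eigenpairs of $H_0$. The hypothesis implies $|x_i|\le1$. For $z>1$, the vector $\tilde w=w+\sum_i v_i(v_i^Tr)/(z-x_i)$ is orthogonal to $\Omega$, so

$$0\le\tilde w^T(zI-A)\tilde w=z\|w\|^2-w^TAw-\sum_i\frac{(v_i^Tr)^2}{z-x_i}.$$

Let $z\downarrow1$. This forces $v_i^Tr=0$ whenever $x_i=1$, and Lemma 6.1(a) gives

$$r^T\psi(H_0)r\le\|w\|^2-w^TAw.$$

Applying this to $-A$ gives $r^T\psi(-H_0)r\le\|w\|^2+w^TAw$. Combining the two inequalities with (6), we obtain

$$r^Tg(H)r\le\rho\|w\|^2-w^TAw. \tag{7}$$

Finally, let $B$ be the restriction of $H-\bar A$ to $K_m$. It has eigenvalue $0$ on the retained Ritz vectors and eigenvalue $\bar\lambda_i\in[-1,1]$ on the omitted ones. Hence $\rho I-B\succ0$, and (5) gives $(\rho I-B)^{-1}\preceq g(H)$ on $K_m$. For any $v\in K_m$, completing the square yields

$$\begin{aligned}(v+w)^T(\rho I-A+\bar A)(v+w)&=v^T(\rho I-B)v-2v^Tr+\rho\|w\|^2-w^TAw\\&\ge-r^T(\rho I-B)^{-1}r+\rho\|w\|^2-w^TAw.\end{aligned}$$

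The last expression is nonnegative by (7). □

The proof relied on the following polynomial.

**Lemma 6.1.** *Let $m\ge2$ and $\kappa=\sec(\pi/2m)$. There is a polynomial $\psi$ of degree $2m-2$ such that*

*(a) $\psi(x)\le1/(1-x)$ for $-1\le x<1$;*

*(b) $\psi(x)\ge1/(\kappa-x)$ for $x\le1$;*

*(c) $\psi(x)\ge(\kappa+x)/(\kappa^2-1)$ for $x\ge1$.*

*Proof.* Using $1-T_m(y)^2=(1-y^2)T_m'(y)^2/m^2$, define the polynomial

$$h(x)=(\kappa-1)\frac{1-T_m(x/\kappa)^2}{\kappa-x}=\frac{\kappa-1}{m^2\kappa^2}\,(\kappa+x)\,T_m'(x/\kappa)^2.$$

It has degree $2m-1$, and $h(1)=1$ because $T_m(1/\kappa)=0$. Set $\psi(x)=(1-h(x))/(1-x)$. Part (a) holds since $h\ge0$ on $[-1,1]$. Part (b) follows from the identity

$$\psi(x)=\frac1{\kappa-x}+\frac{(\kappa-1)\,T_m(x/\kappa)^2}{(\kappa-x)(1-x)} \tag{8}$$

and continuity at $x=1$.

For (c), note that $h$ has positive leading coefficient. Its roots are $-\kappa$ and $\kappa\cos(i\pi/m)$ for $1\le i<m$, all real and less than $1$. The Taylor coefficients of $h$ at $1$ are therefore nonnegative, and so are those of $\psi$. Hence $\psi(x)\ge\psi(1)+\psi'(1)(x-1)$ for $x\ge1$.

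The squared derivative of $T_m(x/\kappa)$ at $x=1$ is $m^2/(\kappa^2-1)$. From (8),

$$\psi(1)=\frac1{\kappa-1},\qquad\psi'(1)=\frac1{(\kappa-1)^2}-\frac{m^2}{\kappa^2-1}=\frac{\cot^2(\pi/4m)-m^2}{\kappa^2-1}.$$

For $m\ge2$ we have $\cot^2(\pi/4m)\ge16m^2/\pi^2-1\ge m^2+1$. Thus $\psi'(1)\ge1/(\kappa^2-1)$, which proves (c). □

### 6.2 Proof of Theorem 3.2

*Proof.* (a) Write a unit vector as $x=v+w$ with $v\in K_m$ and $w\perp K_m$, and put $t=\|w\|^2$. We have $\|H-\bar A_k\|_2\le\sigma$, and Lemma 6.2(a) below gives $\|Aw\|\le\sigma c_m\|w\|$. Hence

$$|x^T(A-\bar A_k)x|\le\sigma\|v\|^2+|(Aw)^T(2v+w)|\le\sigma c_m\Big(1-t+\sqrt{t(4-3t)}\Big).$$

The claim follows from $\sqrt{t(4-3t)}\le\frac12\big(3t+\frac{4-3t}3\big)=t+\frac23$.

(b) The Krylov subspace of degree $\ell$ generated by a basis of $K_j$ is $K_m$. By Lemma 6.2(a), this basis satisfies the hypothesis of Theorem 3.1 with $\gamma=\sigma c_j$. The Ritz values omitted from $\bar A_k$ have magnitude at most $\sigma\le\gamma$. By Lemma 6.2(b), the retained ones have magnitude at least $a=\sigma_k/c_m$. Theorem 3.1, applied with degree $\ell$, gives the first inequality.

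For the second, let $\bar A$ retain only the Ritz values of magnitude greater than $\gamma$. These are among the first $k$, so

$$(I-\bar U_k\bar U_k^T)A=(I-\bar U_k\bar U_k^T)(A-\bar A).$$

Theorem 3.1 bounds the norm of this matrix by $\gamma\sec(\pi/2\ell)$.

(c) Since $\sigma_k\ge\sigma$, the factor $\Phi$ in (b) is at most $\Phi(1/(c_jc_m))\le c_jc_m\le c_j^2$. Also $\log c_j\le\alpha^2/(2j^2)$. The function $x^{-2}\log\sec x$ increases on $(0,\pi/2)$, so for $\ell\ge2$,

$$\log\sec\frac{\pi}{2\ell}\le\frac{2\log2}{\ell^2}\le\frac{3}{2\ell^2}.$$

It follows that

$$\log\frac{\|A-\bar A_k\|_2}{\sigma}\le\frac32\Big(\frac{\alpha^2}{j^2}+\frac1{\ell^2}\Big).$$

Put $\beta=\alpha^{2/3}$ and $j=\lfloor(m-2)\beta/(1+\beta)\rfloor+1$. Then $\ell=m-j\ge1+(m-2)/(1+\beta)$, so $\ell\ge2$. The two terms in parentheses are at most $\beta(1+\beta)^2/(m-2)^2$ and $(1+\beta)^2/(m-2)^2$. Adding them gives (2). □

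The two estimates used above are as follows.

**Lemma 6.2.** *(a) If $j\ge1$ and $x\perp K_j$, then $\|Ax\|\le\sigma c_j\|x\|$. (b) For $m\ge1$, we have $|\bar\lambda_k|\ge\sigma_k/c_m$.*

*Proof.* (a) Normalize so that $\sigma=\|x\|=1$. The vector $y=T_j(A)x$ is orthogonal to $\Omega$, so (4) gives $U_k^Ty=-F^TU_\perp^Ty$. Since $\|U_\perp^Ty\|\le1$, we get $\|y\|\le\sec\theta$.

The polynomial $G(u)=T_j(\sqrt u)^2=\frac12(1+T_j(2u-1))$ is increasing and convex on $[1,\infty)$. On $[0,1]$ it satisfies $|G'|\le j^2=G'(1)$. Replacing $G$ on $[0,1]$ by its tangent at $1$ therefore gives a strictly increasing convex minorant $\tilde G$ on $[0,\infty)$. By Jensen's inequality,

$$\tilde G(\|Ax\|^2)\le x^TG(A^2)x=\|y\|^2\le\cosh^2\alpha=\tilde G(c_j^2).$$

(b) The claim is immediate if $|\bar\lambda_k|=\sigma_k$. Otherwise take $z\in(|\bar\lambda_k|,\sigma_k)$. At most $k-1$ singular values of $T_m(H/z)$ exceed $1$. By (3),

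$$T_m(\sigma_k/z)\cos\theta\le\sigma_k\big(U_k^TT_m(A/z)\Omega\big)=\sigma_k\big(U_k^TT_m(H/z)\Omega\big)\le1.$$

Thus $\sigma_k/z\le c_m$. Let $z\downarrow|\bar\lambda_k|$. □

### 6.3 Proof of Theorem 3.3

*Proof.* Scale so that $\sigma=1$, and put $e(s)=\sinh2s/\sinh ms$. Since $x\coth x$ is increasing, $e$ is nonincreasing for $m\ge2$, and $e(0)=2/m$. By Lemma 6.3 below, reflected when $\lambda_i<0$, for each $i\le k$ there is a polynomial $p_i$ of degree at most $m-1$ with

$$p_i(\lambda_i)=1,\qquad(\lambda_i^2-x^2)\,p_i(x)^2\le e(s)^2\quad\text{on }[-1,1].$$

Form $W$ by applying $p_i(A)$ to the $i$-th column of $\Omega_0$. Then $W=U_k+U_\perp E$, where $E_{ji}=p_i(\lambda_j)F_{ji}$ and rows are indexed by $j>k$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(W)\subseteq K_{m-1}$. It has rank $k$, and $H\Pi=A\Pi$. Ky Fan's maximum principle for $H^2$ gives $\sum_{i\le k}\bar\lambda_i^2\ge\operatorname{tr}(\Pi A^2)$. Moreover,

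$$I-U_k^T\Pi U_k=I-(I+E^TE)^{-1}\preceq E^TE,\qquad U_\perp^T\Pi U_\perp=E(I+E^TE)^{-1}E^T\preceq EE^T.$$

Using $\operatorname{tr}\Pi=k$, we obtain

$$\begin{aligned}\|A-\bar A_k\|_F^2-\|A-A_k\|_F^2&=\sum_{i\le k}(\lambda_i^2-\bar\lambda_i^2)\\&\le\sum_{i\le k}(\lambda_i^2-1)(1-u_i^T\Pi u_i)+\sum_{j>k}(1-\lambda_j^2)\,u_j^T\Pi u_j\\&\le\sum_{i\le k<j}(\lambda_i^2-\lambda_j^2)E_{ji}^2\le e(s)^2\|F\|_F^2.\end{aligned}$$

Finally, $\sigma_i(A-\bar A_k)\ge\sigma_{k+i}$ for $1\le i\le n-k$, because $\bar A_k$ has rank at most $k$. The excess in the squared spectral norm is therefore at most the excess in the squared Frobenius norm. □

**Lemma 6.3.** *For $s\ge0$ and $\lambda=\cosh s$, there is a polynomial $p$ of degree at most $m-1$ with $p(\lambda)>0$ and $\sqrt{\lambda^2-x^2}\,|p(x)|\le e(s)\,p(\lambda)$ on $[-1,1]$.*

*Proof.* Put $\zeta=\exp(-s)$ and $p=\sum_{i=0}^{m-1}\zeta^{2i}T_{|m-1-2i|}$. By continuity we may assume $s>0$. If $x=\operatorname{Re}z$ with $|z|=1$, then

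$$p(x)=\operatorname{Re}\left(z^{m-1}\frac{1-(\zeta/z)^{2m}}{1-(\zeta/z)^2}\right),\qquad|1-(\zeta/z)^2|=2\zeta\sqrt{\lambda^2-x^2}.$$

Thus $\sqrt{\lambda^2-x^2}\,|p(x)|\le\zeta^{m-1}\cosh ms$. On the other hand,

$$p(\lambda)\ge\frac12\sum_{i=0}^{m-1}\zeta^{4i-m+1}=\zeta^{m-1}\frac{\sinh2ms}{2\sinh2s}.$$

The quotient of these two bounds is $e(s)$. □

### 6.4 Proofs of Corollary 3.4 and Theorem 3.5

*Proof of Corollary 3.4.* For a unit vector $x\perp\Omega$,

$$|x^TAx|\le\sigma_{b+1}(D)+\|\Delta\|_2\le\sigma_{k+1}(D)-\|\Delta\|_2\le\sigma_{k+1}(\Omega^TA\Omega)\le|\bar\lambda_{k+1}|.$$

The third inequality is Weyl's, and the fourth holds because $\Omega^TA\Omega=\Omega^TH\Omega$. The chain also shows that $|\bar\lambda_{k+1}|>0$: it is at least $\|\Delta\|_2$, and at least $\sigma$ if $\Delta=0$. Theorem 3.1 with $\gamma=a=|\bar\lambda_{k+1}|$ gives the last inequality of the corollary. The first two follow from $|\bar\lambda_{k+1}|\le\sigma$ and the optimality of $A_k$. □

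*Proof of Theorem 3.5.* The error bound holds at the leaves. Suppose it holds at the children of $v$. A unit vector $x$ orthogonal to the starting block at $v$ is annihilated by $\bigoplus_u\bar A_u$. Hence

$$|x^TA_vx|\le\max_u\|A_u-\bar A_u\|_2+\|\Delta_v\|_2\le\gamma_v.$$

Theorem 3.1 gives the error bound at $v$. If the block is empty, then $\bar A_v=0$ and the display gives the bound directly. The rank bound holds because the $i$-th largest Ritz magnitude is at most $\sigma_i(A_v)$. □

### 6.5 Proof of Theorem 4.1

*Proof.* (a) Let $J$ be the symmetrically normalized adjacency matrix of the path on $m+2$ vertices. Its eigenvalues are $\cos(i\pi/(m+1))$ for $0\le i\le m+1$. Deleting the row and column of either end vertex leaves a matrix of norm $c=\cos(\pi/(2m+2))$. Indeed, this symmetric submatrix is similar to the corresponding submatrix of the random walk matrix. The latter has the positive eigenvector $\big(\cos\frac{i\pi}{2m+2}\big)_{i=0}^m$ with eigenvalue $c$.

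Take $k\ge2$, $\gamma\in(c,1)$, $A=J\oplus\gamma I_k$ and $\Omega=e_1\oplus I_k$. The compression of $A$ to the complement of $\Omega$ has norm $c$. The Ritz values coming from $J$ have magnitude at most $c$. Thus $\bar A_k=0\oplus\gamma I_k$, the error is $1$, and $\sigma_{k+1}=\gamma$. Let $\gamma\downarrow c$.

For the other parts, put $x_i=\cos(i\pi/m)$ for $0\le i\le m$ and $X=\operatorname{diag}(x_0,\dots,x_m)$. Let $L_i$ be the Lagrange polynomials of these nodes. For $\lambda>1$, the numbers $L_i(\pm\lambda)$ are nonzero and alternate in sign, so

$$p(\pm\lambda)=\sum_iL_i(\pm\lambda)\,p(x_i)\quad(\deg p\le m),\qquad\sum_i|L_i(\pm\lambda)|=T_m(\lambda). \tag{9}$$

We specify starting blocks in the form $U_k+U_\perp F$, and $\Omega$ is an orthonormal basis of their range.

(b) Put $t=\sinh\alpha$, $s=\max(1,\alpha)$, $\lambda=\cosh(s/m)$ and $C=T_m(\lambda)=\cosh s$. Give the matrix $(\lambda)\oplus X$ the starting vector $(1,\omega_0,\dots,\omega_m)$, where $\omega_i=t\sqrt{|L_i(\lambda)|/C}$. By (9), $\sum_i\omega_i^2=t^2$, and the Krylov subspace is orthogonal to $\big(1,(-L_i(\lambda)/\omega_i)_i\big)$.

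The last $m+1$ entries of this vector have squared norm $C^2/t^2$. By Cauchy–Schwarz, a unit Krylov vector has squared first coordinate at most $C^2/(C^2+t^2)$. All Ritz values therefore have magnitude at most

$$\mu=1+(\lambda-1)\frac{C^2}{C^2+t^2}<\lambda.$$

Take the direct sum with $\operatorname{diag}(\lambda,\mu')$, where $\mu<\mu'<\lambda$, and give this block the starting vector $(1,t)$. For $k=2$ we have $\tan\theta=t$ and $\sigma_3=\mu'$. Both retained Ritz pairs belong to the added block, so the error is $\lambda$. Letting $\mu'\downarrow\mu$ gives

$$R_m(\alpha)-1\ge\Big(1-\frac1\lambda\Big)\frac{t^2}{C^2+t^2}\ge\frac{s^2}{3m^2}\cdot\frac{\sinh^2\alpha}{\cosh2s}\ge\frac{\alpha^2}{12m^2}.$$

The middle step uses $1-1/\cosh x\ge x^2/3$ for $0\le x\le1$. The last step uses $\cosh2<4$ when $\alpha\le1$, and $\sinh^2\alpha/\cosh2\alpha\ge1/4$ when $\alpha\ge1$.

(c) The upper limits follow from Theorem 3.2(b) with $\ell=\lceil\sqrt m\rceil$, using $\sigma_k\ge\sigma$ and the continuity of $\Phi$.

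For the lower limits, fix

$$1<\lambda<\cosh s,\qquad 1/\lambda<a<\lambda,\qquad 1<\nu<\min(\lambda,a\lambda),\qquad \nu/\lambda<a_0<a.$$

Choose $\varphi\in(0,\pi/4)$ with $\lambda\cos2\varphi=a$. We use two kinds of blocks.

The first block is $A^{(1)}=\operatorname{diag}(\lambda,-\lambda)\oplus X$, with starting vectors

$$\omega_+=\big(1,0,(m\sin\varphi\,L_i(\lambda))_i\big),\qquad\omega_-=\big(0,1,(-m\cos\varphi\,L_i(-\lambda))_i\big).$$

By (9), its Krylov subspace is orthogonal to $w=(-\sin\varphi,\cos\varphi,1/m,\dots,1/m)$. The vector $\omega_+$ has nonzero components at $m+2$ distinct eigenvalues, so it generates $m+1$ independent vectors. All of them have second coordinate zero, while $\omega_-$ does not. The Krylov subspace is therefore exactly $w^\perp$, of dimension $m+2$.

The second block is $A^{(2)}=(\nu/\lambda)\big((\lambda)\oplus X\big)$, with starting vector $\big(1,(-mL_i(\lambda))_i\big)$. Its Krylov subspace is orthogonal to $(1,1/m,\dots,1/m)$, so its unit vectors have squared first coordinate at most $(m+1)/m^2$. Its Ritz values thus have magnitude at most $\nu/\lambda+O(1/m)$, which is less than $a_0$ for large $m$.

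Let $A$ be the direct sum of $A^{(1)}$ and $m$ copies of $A^{(2)}$, and let $k=m+2$. The dominant eigenvalues are $\pm\lambda$ and $m$ copies of $\nu$, and $\sigma_{k+1}=1$. The matrix $F$ is block diagonal, so (9) gives $\tan\theta\le mT_m(\lambda)\le\sinh(ms)$ for large $m$. Since $A^{(1)}$ contributes only $k$ Ritz values, every omitted Ritz value has magnitude at most $a_0$.

In the first block, put

$$y=(\cos\varphi,\sin\varphi,0,\dots,0),\qquad z=(-\sin\varphi,\cos\varphi,0,\dots,0).$$

Then $Ay=ay+dz$ and $Az=dy-az$, where $d^2=\lambda^2-a^2$. We have $y\in K_m$ and $\|Pz\|\le\|z-w\|\to0$ as $m\to\infty$. Hence $\|(H-aI)y\|\to0$. The component of $y$ along the omitted Ritz vectors has norm at most $\|(H-aI)y\|/(a-a_0)$, which also tends to zero. It follows that $\|\bar A_ky-ay\|\to0$ and $\|\bar A_kz\|\to0$.

The compression of $A-\bar A_k$ to $\operatorname{span}\{y,z\}$ therefore converges to

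$$\begin{bmatrix}0&d\\d&-a\end{bmatrix},\qquad\text{whose norm is}\quad\frac{a+\sqrt{4\lambda^2-3a^2}}2=\lambda f(a/\lambda).$$

Taking the supremum over $a$ gives $\liminf_mR_m(ms)\ge\lambda\Phi(1/\lambda^2)$. Since $w\perp K_m$, we also have $\|A-\bar U_k\bar U_k^TA\|_2\ge\|Aw\|/\|w\|\to\lambda$. Letting $\lambda\uparrow\cosh s$ proves both limits. □
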